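\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\DCT}{\mathbf{C}^{\mathrm{II}}_N}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
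\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}

\title{The Number of Tunable Multipliers Needed to Approach the Karhunen--Lo\`eve Coding Gain of AR(1) Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent fast factorizations of the Karhunen--Lo\`eve transform (KLT) of the AR(1) source contain stages that depend on the correlation coefficient $\rho$ and act on all $N$ coefficients. We determine how much of this dependence is needed for the coding gain. Consider a real linear flow graph of any size in which only $k$ multipliers vary with $\rho$. Require its high-resolution rate, under open-loop scalar quantization, to be within $\delta$ nats per block of that of the KLT for all $\rho\in(0,1)$ with $\rho\le\rho_*$. For $\rho_*\in[\frac12,1]$ and $2/N\le\delta\le\delta_0$, where $\delta_0$ is an absolute constant, the least possible $k$ is
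\[
\Theta\Bigl(\frac1\delta\,\ln\min\Bigl\{N\delta,\frac1{1-\rho_*}\Bigr\}\Bigr).
\]
Thus, at a fixed small tolerance, $\Theta(\log N)$ tunable multipliers are necessary and sufficient to cover every $\rho$, and a number independent of $N$ suffices when $\rho$ stays away from $1$. The lower bound holds for all invertible transforms, orthogonal or not. The upper bound is attained by the discrete cosine transform (DCT) preceded by switchable rotations in fixed planes. We also give an explicit module, built from the $n$-point residual KLT and applied at the two ends of the block, that reduces the loss of the DCT to $O(1/n)$ for fixed $\rho$. This order is optimal when $N/n$ is large.
\end{abstract}

\section{Introduction}

\subsection{The price of tuning a transform}

For a Gaussian source coded with scalar quantizers at high resolution, the best transform is the Karhunen--Lo\`eve transform (KLT)~\cite{Huang}. For the first-order autoregressive (AR(1)) model, with covariance $\R_N(\rho)=[\rho^{|i-j|}]$, this is a different matrix at every $\rho$. The discrete cosine transform (DCT-II)~\cite{Ahmed} is a single matrix, and its excess rate per sample tends to zero as the block grows~\cite{Yemini,JainSinusoidal}. Its excess rate per block does not. Removing that excess for all $\rho$ requires a transform that can be tuned.

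Reznik~\cite{Reznik} showed that the KLT itself has a recursive factorization into butterflies and Cauchy-structured corrections, and that it can be applied to fixed accuracy in $O(N\log N)$ operations. In~\cite{ReznikDCT} he gathered the dependence on $\rho$ into two corrections of order $N/2$ that follow the fixed DCT cores. Factorizations of this second kind also appear in the work of Fern\'andez-Mendui\~na, Pavez, and Ortega on rank-one updates of the path graph~\cite{DCTplus}. Sources of higher order are treated in~\cite{Thornton,Butterfly}. In all these constructions, the stages that depend on the source act on the whole block.

One conclusion of~\cite{Reznik} is that the KLT differs from a fixed sinusoidal transform only through two boundary terms. This suggests a question. If the dependence on $\rho$ originates at two samples, how many multipliers of a flow graph have to depend on $\rho$? We ask this for the coding gain, which is the reason for using the KLT, and we leave the rest of the flow graph unrestricted.

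There are design methods that add a short filter at the block boundaries of a DCT~\cite{Tran}, and others that approximate a KLT by greedily chosen plane rotations~\cite{Cao}. There are also lower bounds on the total number of rotations in a Fourier transform~\cite{Ailon}. We know of no earlier work that determines the size of the tunable part.

\subsection{Contribution}

Let $k_N(\delta,\rho_*)$ be the least number of $\rho$-dependent multipliers in a linear flow graph whose coding loss relative to the KLT is at most $\delta$ nats per block, for every $\rho\in(0,1)$ with $\rho\le\rho_*$. The loss is the high-resolution excess rate of open-loop transform coding; Section~\ref{sec:prelim} gives the definitions. Our main result is that, for an absolute constant $\delta_0>0$,
\begin{equation}
k_N(\delta,\rho_*)\;\asymp\;\frac{\ln\Lambda}{\delta},
\qquad
\Lambda\triangleq\min\Bigl\{N\delta,\ \frac1{1-\rho_*}\Bigr\},
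\label{eq:law}
\end{equation}
whenever $\frac12\le\rho_*\le1$ and $2/N\le\delta\le\delta_0$. The implied constants are absolute, and $\Lambda=N\delta$ if $\rho_*=1$. In words, each octave of correlation length $1/(1-\rho)$, up to length $N\delta$, costs about $1/\delta$ multipliers, and different octaves cannot share this cost.

The lower bound (Theorem~\ref{thm:lower}) allows any number of fixed operations, arbitrary real constants, and non-orthogonal transforms. The upper bound (Theorem~\ref{thm:upper}) uses the DCT-II, preceded by rotations in fixed planes, each of which is either on or off. At fixed $\delta$ it lowers the number of tunable multipliers from the order $N$ or more of~\cite{Reznik,ReznikDCT} to $O(\log N)$, and no further reduction is possible when $\rho_*=1$. Order $N$ becomes necessary when $\delta$ falls to order $1/N$.

When $\rho$ stays away from $1$, the correction can be confined to the ends of the block and written explicitly (Theorem~\ref{thm:module}). For $N>2n$, the transform
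\begin{equation}
\DCT\bigl(\Z_n\oplus\I_{N-2n}\oplus\J_n\Z_n\J_n\bigr),
\qquad
\Z_n=\J_n\bigl(\Sb^{\mathrm{VII}}_n\bigr)^\tp\,\V_n(\rho),
\label{eq:module}
\end{equation}
has loss $O\bigl(\rho^2/((1-\rho)^2n)\bigr)$, uniformly in $N$. Here $\V_n(\rho)$ is the residual KLT of~\cite{Reznik}, with its last column taken positive, and $\Sb^{\mathrm{VII}}_n$ is the DST-VII. For fixed $\rho$ and large $N/n$, no modification of the DCT of rank $O(n)$ has a loss of smaller order (Corollary~\ref{cor:single}).

The constructions use several known ideas. Spreading a perturbation over many dimensions to make its Frobenius norm small is the mechanism of the Weyl--von Neumann theorem~\cite[Ch.~X]{Kato}. Following eigenvectors along a path with a smoothed generator is the quasi-adiabatic continuation of Hastings and Wen~\cite{Hastings}; see also~\cite{Claeys}. Rational Krylov spaces are a standard tool for low-rank updates~\cite{Beckermann}, and our discretization of $\rho$ is a chaining argument~\cite{Dudley}.

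Section~\ref{sec:prelim} defines the model and estimates the modes. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:short} treats the boundary modules, Section~\ref{sec:complexity} counts operations, and Section~\ref{sec:conclusions} states what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Matrices are real and, unless a subscript says otherwise, of order $N\ge2$. We write $\J$ for order reversal, $\oplus$ for the direct sum, and $\e_0,\dots,\e_{N-1}$ for the coordinate vectors. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\fro{\cdot}$, and $\off(\X)$ is $\X$ with its diagonal set to zero. A \emph{plane rotation} rotates a two-dimensional subspace, not necessarily a coordinate plane, and fixes its orthogonal complement.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

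\subsection{The generator and its modes}

Let $\Lb$ be the tridiagonal matrix with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-1$. Put
\[
\E=\e_0\e_0^\tp+\e_{N-1}\e_{N-1}^\tp,
\qquad
\Hb(\beta)=\Lb+\beta\E,\qquad 0\le\beta\le1 .
\]
With $\beta=1-\rho$, the generator of the source is~\cite{Reznik,ReznikDCT}
\begin{equation}
\T_N(\rho)\triangleq(1-\rho^2)\R_N(\rho)^{-1}=\rho\,\Hb(\beta)+\beta^2\I .
\label{eq:generator}
\end{equation}
The eigenvalues $\xi_1<\dots<\xi_N$ of $\Hb(\beta)$ are simple. Write $\xi_m=4\sin^2(\omega_m/2)$ with $\omega_m\in[0,\pi)$. The \emph{modes} $\wb_m(\beta)$ are the unit eigenvectors, signed so that their first entries $p_m$ are positive. They depend smoothly on $\beta$. They form the rows of the KLT $\W_N(\rho)$, and at $\beta=0$ and $\beta=1$ the rows of the DCT-II $\DCT$ and of the DST-I.

We use the following facts from~\cite[Proposition~2.1]{Reznik}. The mode $\wb_m$ is symmetric for odd $m$ and antisymmetric for even $m$. For $0<\rho<1$, its frequency solves the phase equation
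\begin{equation}
(N+1)\omega+2\arctan\frac{\rho\sin\omega}{1-\rho\cos\omega}=m\pi .
\label{eq:phase}
\end{equation}
Its eigenvalue in $\R_N(\rho)$ is $\lambda_m=\lambda(\omega_m)$, where
\[
\lambda(\omega)=\frac{1-\rho^2}{\mu(\omega)},\qquad
\mu(\omega)=\beta^2+4\rho\sin^2\frac\omega2 .
\]

\begin{lemma}[Mode estimates]
\label{lem:modes}
Let $\beta,\beta'\in[0,1]$.
\begin{enumerate}
\item[(a)] We have $(m-1)\pi/N\le\omega_m\le m\pi/(N+1)$. If $i\ne j$ have equal parity, then $|\xi_i(\beta)-\xi_j(\beta)|\asymp|\xi_i(0)-\xi_j(0)|$.
\item[(b)] We have $\xi_1\le2\beta/N$ and $\xi_1+\beta^2\ge\beta/(2N)$.
\item[(c)] We have $p_m^2\le8\cos^2(\omega_m/2)/N$. If $1/N\le a\le\frac12$, $\beta\le2a$, and $\omega_m\in[a,2a]$, then $p_m^2\ge c/N$.
\item[(d)] If $i$ and $j$ have opposite parity, then $\wb_i(\beta')\perp\wb_j(\beta)$. If they have equal parity, then
\[
\bigl(\xi_i(\beta')-\xi_j(\beta)\bigr)\,\wb_i(\beta')^\tp\wb_j(\beta)=2(\beta'-\beta)\,p_i(\beta')\,p_j(\beta).
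\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The eigenvalues increase with $\beta$, so $\omega_m$ lies between the DCT-II and DST-I frequencies. For $j\ge i+2$, write
\[
\xi_j-\xi_i=4\sin\tfrac{\omega_j+\omega_i}2\,\sin\tfrac{\omega_j-\omega_i}2 .
\]
The bounds on $\omega_m$ determine each of $\omega_j-\omega_i$, $\omega_j+\omega_i$, and $2\pi-\omega_j-\omega_i$ within a factor $3$, whatever $\beta$ is.

(b) The first bound is the Rayleigh quotient of the constant vector. The second is trivial if $\beta\ge1/N$ or $\beta=0$. Otherwise let $\vb$ be a unit vector. By Cauchy--Schwarz, $v_t^2\le2v_0^2+2N\vb^\tp\Lb\vb$ for each $t$. Summing over $t$ and using $N\beta\le1$ gives $1\le(2N/\beta)\,\vb^\tp\Hb(\beta)\vb$.

(c) First-order perturbation gives $d\xi_m/d\beta=\wb_m^\tp\E\wb_m=2p_m^2$. Differentiating~\eqref{eq:phase} gives $d\omega_m/d\beta=2\sin\omega_m/(N\mu(\omega_m)+1-\rho^2)$. Hence
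\[
p_m^2=\frac{2\sin^2\omega_m}{N\mu(\omega_m)+1-\rho^2}.
\]
The upper bound follows from $\mu(\omega)\ge(\beta^2+4\rho)\sin^2(\omega/2)\ge\sin^2(\omega/2)$. Under the extra hypotheses, the numerator is at least $ca^2$ and the denominator is at most $8Na^2+4a\le12Na^2$. The cases $\beta=0,1$ follow by continuity.

(d) Evaluate $\wb_i(\beta')^\tp\bigl(\Hb(\beta')-\Hb(\beta)\bigr)\wb_j(\beta)$ in two ways and use the symmetry of the modes.
\end{proof}

\subsection{The coding loss}

The \emph{coding loss} of an invertible transform $\A$ is
\begin{equation}
\loss(\A,\rho)\triangleq\frac12\sum_i\ln\Bigl([\A\R_N(\rho)\A^\tp]_{ii}\,\|\A^{-1}\e_i\|^2\Bigr)-\frac12\ln\det\R_N(\rho).
\label{eq:loss}
\end{equation}
This is $N/2$ times the logarithm of the ratio between the coding gains of the KLT and of $\A$, with the standard definition of coding gain for non-orthogonal transforms~\cite{Katto}. For a Gaussian source at high resolution, it is the excess rate per block, in nats, when the coefficients are quantized and coded separately with optimal bit allocation. It is nonnegative, it vanishes for the KLT, and it is unchanged when the rows of $\A$ are scaled or permuted.

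Suppose $\A$ is orthogonal and put $\boldsymbol\Sigma=\A\R_N(\rho)\A^\tp$. For every positive diagonal $\D$,
\begin{equation}
2\loss(\A,\rho)\le\tr(\D\boldsymbol\Sigma)+\tr(\D^{-1}\boldsymbol\Sigma^{-1})-2N .
\label{eq:trace}
\end{equation}
Indeed, $2\loss=\sum_i\ln[\D\boldsymbol\Sigma]_{ii}+\ln\det(\D\boldsymbol\Sigma)^{-1}$, and $\ln t\le t-1$ applies to both terms.

\subsection{Tunable flow graphs}

A \emph{flow graph with $k$ tunable multipliers} is an acyclic network of additions and multiplications by real constants. The constants in $k$ of the multiplications are arbitrary functions of $\rho$. The wiring and all other constants do not depend on $\rho$. Let $\A(\rho)$ be the matrix that the graph computes.

We define $k_N(\delta,\rho_*)$ as the least $k$ for which some such graph has $\A(\rho)$ invertible and $\loss(\A(\rho),\rho)\le\delta$ for all $\rho\in(0,1)$ with $\rho\le\rho_*$. The graph may depend on $N$, $\delta$, and $\rho_*$. The quantizer steps may depend on $\rho$ at no charge, since~\eqref{eq:loss} already optimizes them.

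The lower bound uses only one property of this model.

\begin{lemma}[Common subspace]
\label{lem:subspace}
The matrices $\A(\rho)$ of a flow graph with $k$ tunable multipliers agree on a subspace of codimension at most $k$.
\end{lemma}

\begin{proof}
Set the tunable constants to zero. The signals entering the tunable multipliers are then $k$ linear forms in the input. Take an input in their common kernel. By induction along the graph, these signals remain zero at every setting of the constants. So the output does not depend on the setting.
\end{proof}

\section{The lower bound}
\label{sec:lower}

The proof has three parts. A transform with small loss has rows that are concentrated in frequency (Lemma~\ref{lem:local}). If few multipliers are tunable, one fixed basis then nearly diagonalizes most narrow frequency windows, for all $\rho$ at once (Lemma~\ref{lem:basis}). But neighboring windows at two different values of $\rho$ fail to commute, by an amount that does not shrink with their width (Lemma~\ref{lem:windows}).

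\subsection{A common approximate eigenbasis}

The \emph{normalization} of an invertible matrix is obtained by scaling its rows to unit length.

\begin{lemma}[Frequency localization]
\label{lem:local}
There is an absolute constant $C_1$ with the following property. Let $\loss(\A,\rho)\le\delta\le1$, and let $\U$ be the normalization of $\A$, with rows $\ub_i^\tp$. Then
\begin{equation}
\fro{\U-\Ob}^2\le C_1\delta\quad\text{for some orthogonal }\Ob,
\label{eq:regular}
\end{equation}
and there are $\sigma_i>0$ such that
\begin{equation}
\sum_{i,m}(\ub_i^\tp\wb_m)^2\bigl(\sqrt{\lambda_m}/\sigma_i-1\bigr)^2\le C_1\delta .
\label{eq:local}
\end{equation}
\end{lemma}

\begin{proof}
Scale the rows of $\A$ by positive factors so that $\A^{-1}$ has unit columns. Put $\sigma_i^2=[\A\R_N\A^\tp]_{ii}$ and $t_{im}=\sqrt{\lambda_m}/\sigma_i$. Let $\X=\A\W_N^\tp$ and $\Y=[t_{im}X_{im}]$. Both $\X^{-\tp}$ and $\Y$ have unit rows, and
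\[
2\loss(\A,\rho)=-\ln(\det\X^{-\tp})^2-\ln(\det\Y)^2 .
\]
For a matrix with unit rows and singular values $s_j$, we have $\sum s_j^2=N$, so minus the logarithm of its squared determinant is $\sum_j(s_j^2-1-\ln s_j^2)$. All these summands are nonnegative. Hence the singular values of $\X$ and $\Y$ lie in $[c,C]$ and satisfy $\sum(s_j-1)^2\le C\delta$.

In particular, $\A$ is within Frobenius distance $C\sqrt\delta$ of its orthogonal polar factor. Its row norms $r_i$ therefore lie in $[c,C]$ and satisfy $\sum(r_i-1)^2\le C\delta$. This proves~\eqref{eq:regular}.

It also follows that $\X-\X^{-\tp}$ and $\Y-\Y^{-\tp}$ have Frobenius norm at most $C\sqrt\delta$. Since $[\Y^{-\tp}]_{im}=[\X^{-\tp}]_{im}/t_{im}$,
\[
(t_{im}^2-1)X_{im}=t_{im}[\Y-\Y^{-\tp}]_{im}-[\X-\X^{-\tp}]_{im}.
\]
Divide by $t_{im}+1$, square, and sum. As $\ub_i^\tp\wb_m=X_{im}/r_i$, this gives~\eqref{eq:local}.
\end{proof}

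\begin{lemma}[One basis for the family]
\label{lem:basis}
Let $0\le\delta\le1$. Consider a family of invertible matrices that agree on a subspace of codimension at most $k$ and whose normalizations all satisfy~\eqref{eq:regular}. There are an orthogonal $\Ob$ and a positive semidefinite $\Sb$ with $\tr\Sb\le Ck$ such that
\begin{equation}
\fro{\off(\Ob\F\Ob^\tp)}^2\le C\bigl(\fro{\U\F-\Ph\U}^2+\tr(\Sb\F^2)+\delta\bigr)
\label{eq:basis}
\end{equation}
for every normalization $\U$ of a member of the family, every symmetric $\F$ with $\|\F\|\le1$, and every diagonal $\Ph$ with $\|\Ph\|\le1$.
\end{lemma}

\begin{proof}
All the normalizations have spectral norm at most $C$. Fix one of them, $\U_0$, with rows $\vb_i^\tp$, and let $\Ob$ be its approximant in~\eqref{eq:regular}. Let $\mathcal K$ be the common subspace. Call $i$ \emph{exceptional} if the projection of $\vb_i$ onto $\mathcal K$ has norm less than $\frac12$. The squared norms of the projections of the $\vb_i$ onto $\mathcal K^\perp$ sum to at most $\|\U_0\|^2k$, so at most $Ck$ indices are exceptional. Let $\PP$ be the orthogonal projector onto the span of $\mathcal K^\perp$ and the exceptional $\vb_i$. Put
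\[
\kappa_i=\|\PP\vb_i\|^2\le1,\qquad \Sb=\PP+\sum_i\kappa_i\vb_i\vb_i^\tp .
\]
Then $\tr\Sb\le(1+\|\U_0\|^2)\tr\PP\le Ck$.

Let $\U$ be any of the normalizations. The projection of its row $\ub_i$ onto $\mathcal K$ is a multiple of that of $\vb_i$. If $i$ is not exceptional, call the factor $d_i$; then $|d_i|\le2$. If $i$ is exceptional, then $\ub_i$ lies in the range of $\PP$, and we set $d_i=0$. With $\D=\diag(d_i)$, we obtain
\[
\U=\D\U_0+\B,\qquad \B=\B\PP,\qquad \|\B\|\le C .
\]

Let $\varepsilon^2=\fro{\U\F-\Ph\U}^2+\tr(\Sb\F^2)$, so that $\fro{\PP\F}\le\varepsilon$ and $\sum_i\kappa_i\|\F\vb_i\|^2\le\varepsilon^2$. We claim that $\fro{\Ph\B}\le C\varepsilon$. Row $i$ of
\[
\Ph\U=(\Ph\U-\U\F)+\D\U_0\F+\B\PP\F
\]
has norm $|\Phi_{ii}|$. Summing the squared row norms with weights $\kappa_i$ gives $\sum_i\kappa_i\Phi_{ii}^2\le C\varepsilon^2$. Hence $\fro{\Ph\D\U_0\PP}\le C\varepsilon$. Also $\fro{\Ph\U\PP}\le\varepsilon+\fro{\U\F\PP}\le C\varepsilon$. Since $\Ph\B=\Ph\U\PP-\Ph\D\U_0\PP$, the claim follows.

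Finally,
\[
\F-\U_0^\tp\D\Ph\D\U_0=(\I-\U^\tp\U)\F+\U^\tp(\U\F-\Ph\U)+(\Ph\B)^\tp\U+\U_0^\tp\D\Ph\B ,
\]
which has Frobenius norm at most $C(\sqrt\delta+\varepsilon)$. Replacing $\U_0$ by $\Ob$ on the left changes it by at most $C\sqrt\delta$. Thus $\Ob\F\Ob^\tp$ is within $C(\sqrt\delta+\varepsilon)$ of the diagonal matrix $\D\Ph\D$.
\end{proof}

\subsection{Frequency windows and the lower-bound theorem}

Fix a band $[a,2a]$, an integer $r\ge1$, and two boundary parameters, with
\begin{equation}
0<a\le\tfrac12,\qquad h\triangleq\frac a{8r}\ge\frac{6\pi}N,\qquad \beta,\beta'\in[0,2a].
\label{eq:band}
\end{equation}
Quantities at $\beta'$ carry a prime. Let $\psi(t)=\max\{0,\min\{t,1,3-t\}\}$, a trapezoid supported on $[0,3]$ and equal to $1$ on $[1,2]$. For $l=0,\dots,r-1$, put $b_l=a+8lh$ and define the \emph{windows}
\[
\F_l'=\sum_m\psi\Bigl(\frac{\omega_m'-b_l}h\Bigr)\wb_m'\wb_m'^{\,\tp},
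\qquad
\F_l=\sum_m\psi\Bigl(\frac{\omega_m-b_l}h-4\Bigr)\wb_m\wb_m^\tp .
\]
Let $\PP_a$ and $\PP_a'$ project onto the modes at $\beta$ and at $\beta'$ with frequency in $[a,2a]$. Then $\sum_l\F_l^2\preceq\PP_a$ and $\sum_l\F_l'^{\,2}\preceq\PP_a'$.

\begin{lemma}[Windows]
\label{lem:windows}
Assume~\eqref{eq:band}.
\begin{enumerate}
\item[(a)] For every $l$, $\fro{\F_l\F_l'-\F_l'\F_l}\ge c(\beta-\beta')^2/a^2$.
\item[(b)] Let $\rho=1-\beta\in(0,1)$ and $\loss(\A,\rho)\le\delta\le1$, and let $\U$ be the normalization of $\A$. There are diagonal $\Ph_l$ with $\|\Ph_l\|\le1$ and
\[
\sum_l\fro{\U\F_l-\Ph_l\U}^2\le Cr^2\delta/\rho^2 .
\]
The same holds with $\beta'$ and $\F_l'$ in place of $\beta$ and $\F_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\beta\ne\beta'$. By Lemma~\ref{lem:modes}(a), every subinterval of the band of length $h$ contains at least $(Nh/\pi-3)/2\ge Nh/(4\pi)$ frequencies of odd index, at either parameter. Take odd $j$ and $m$ with
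\[
\omega_j\in[b_l+5h,b_l+6h],\qquad \omega_m\in[b_l+7h,b_l+8h].
\]
Then $\F_l\wb_j=\wb_j$ and $\F_l\wb_m=0$. By Lemma~\ref{lem:modes}(d),
\[
\wb_j^\tp(\F_l\F_l'-\F_l'\F_l)\wb_m=\wb_j^\tp\F_l'\wb_m
=\sum_i\psi\Bigl(\frac{\omega_i'-b_l}h\Bigr)\frac{4(\beta'-\beta)^2\,p_i'^{\,2}\,p_jp_m}{(\xi_j-\xi_i')(\xi_m-\xi_i')},
\]
where $i$ runs over the odd indices with $\omega_i'\in[b_l,b_l+3h]$. Both differences in the denominator lie in $(0,32ah]$, so no term is negative. At least $cNh$ terms have $\psi=1$, and by Lemma~\ref{lem:modes}(c) each of these is at least $c(\beta-\beta')^2/(Nah)^2$. The entry is therefore at least $c(\beta-\beta')^2/(a^2Nh)$. There are at least $c(Nh)^2$ pairs $(j,m)$, which proves (a).

(b) On the band, $|d\ln\lambda/d\omega|=2\rho\sin\omega/\mu(\omega)\ge c\rho/a$. Hence $\F_l=f_l(\R_N(\rho))$, where the functions $f_l:(0,\infty)\to[0,1]$ have disjoint supports and are $(Cr/\rho)$-Lipschitz in $\ln\lambda$. Take $\Ph_l=\diag(f_l(\sigma_i^2))$, with $\sigma_i$ from Lemma~\ref{lem:local}. Then
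\[
\sum_l\fro{\U\F_l-\Ph_l\U}^2=\sum_{i,m}(\ub_i^\tp\wb_m)^2\sum_l\bigl(f_l(\lambda_m)-f_l(\sigma_i^2)\bigr)^2 .
\]
The inner sum has at most two nonzero terms. With $t=\sqrt{\lambda_m}/\sigma_i$, each is at most $C(r/\rho)^2\min\{1,\ln^2t\}\le C(r/\rho)^2(t-1)^2$. Now apply~\eqref{eq:local}.
\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
There are absolute constants $c>0$ and $\delta_0\in(0,1]$ such that, for $\frac12\le\rho_*\le1$ and $2/N\le\delta\le\delta_0$,
\[
k_N(\delta,\rho_*)\ge c\,\delta^{-1}\ln\Lambda .
\]
In particular, $k_N(\delta,\rho_*)=\Omega(N)$ whenever $0\le\delta\le2/N\le\delta_0$.
\end{theorem}

\begin{proof}
Take a flow graph with $k$ tunable multipliers and loss at most $\delta$. By Lemmas~\ref{lem:subspace} and~\ref{lem:local}, Lemma~\ref{lem:basis} applies and supplies $\Ob$ and $\Sb$. Put $r=\lfloor\delta_0/\delta\rfloor\ge1$, where $\delta_0\le1/(48\pi)$ will be chosen below.

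Let $a$ run over $2^{-s}$, $s=1,\dots,\lfloor\log_2\Lambda\rfloor$. This set is nonempty because $\Lambda\ge2$. For each $a$ take $\beta=a$ and $\beta'=3a/2$. Both correlations $1-\beta$ and $1-\beta'$ lie in $[\frac14,\rho_*]$. Since $Na\ge1/\delta$, condition~\eqref{eq:band} holds.

\emph{One band.} Diagonal matrices commute. Hence, for symmetric $\X$ and $\Y$ of norm at most $1$,
\[
\fro{\X\Y-\Y\X}\le2\fro{\off(\X)}+2\fro{\off(\Y)} .
\]
Apply this to $\Ob\F_l\Ob^\tp$ and $\Ob\F_l'\Ob^\tp$. Bound the right side by~\eqref{eq:basis}, using the transform at $1-\beta$ for $\F_l$ and the transform at $1-\beta'$ for $\F_l'$. Square, sum over $l$, and use both parts of Lemma~\ref{lem:windows}. The result is
\begin{equation}
c\,r\le Cr^2\delta+C\tr\bigl(\Sb(\PP_a+\PP_a')\bigr).
\label{eq:oneband}
\end{equation}
As $r^2\delta\le\delta_0r$, a sufficiently small absolute $\delta_0$ gives $\tr(\Sb(\PP_a+\PP_a'))\ge cr$.

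\emph{All bands.} The projectors $\PP_a$ belong to different matrices $\Hb(\beta)$, but they are almost orthogonal. Let $b\le a/4$ be two of the scales. Eigenvalues $\xi$ in the two bands differ by at least $ca^2$. By Lemma~\ref{lem:modes}(c,d), a mode from one band and a mode from the other have inner product at most $C/(Na)$ in absolute value. The bands contain at most $CNa$ and $CNb$ modes. Therefore
\[
\|\PP_a\PP_b\|\le\fro{\PP_a\PP_b}\le C\sqrt{b/a}.
\]
For $b\in\{a/2,a\}$, the bound on $\|\PP_a\PP_b\|$ is trivial. The sum $\sum_a\PP_a$ has the same norm as the block Gram matrix $[\PP_a\PP_b]$, which is at most $\max_a\sum_b\|\PP_a\PP_b\|\le C$. The same argument applies to $\sum_a\PP_a'$. Summing over the bands,
\[
c\,r\,\lfloor\log_2\Lambda\rfloor\le C\tr\Sb\le Ck .
\]
Since $r\ge\delta_0/(2\delta)$, this is the stated bound. The last assertion follows from the case $\delta=2/N$, because $k_N$ is nonincreasing in $\delta$.
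\end{proof}

If the fixed part is the DCT, a single value of $\rho$ already forces the rate $1/k$.

\begin{corollary}[Low-rank modifications of the DCT]
\label{cor:single}
For each $\rho\in(0,1)$ there is $c_\rho>0$ such that the following holds. If $\A$ is invertible, $\operatorname{rank}(\A-\DCT)\le k$, and $k+1\le c_\rho N$, then $\loss(\A,\rho)\ge c_\rho/(k+1)$.
\end{corollary}

\begin{proof}
We may assume $\delta\triangleq\loss(\A,\rho)\le1$. Apply Lemma~\ref{lem:basis} to the pair $\{\A,\DCT\}$. Take $a=\frac12$, $\beta=1-\rho$, and $\beta'=0$. The DCT diagonalizes every $\F_l'$ exactly. For $r\le N/(96\pi)$, the derivation of~\eqref{eq:oneband} now gives
\[
c(1-\rho)^4r\le Cr^2\delta/\rho^2+Ck .
\]
Choose $r=\lceil C'(k+1)/(1-\rho)^4\rceil$ with $C'$ a large absolute constant.
\end{proof}

\begin{remark}[Open-loop coding]
Jain's fast KLT~\cite{JainFast} subtracts the response to the two end samples and applies a DST-I to the rest. It decorrelates the interior exactly, and its matrices agree on a subspace of codimension two. So decorrelation alone does not force a large codimension. The synthesis norms in~\eqref{eq:loss} are essential to the proof. Coders with quantizers inside a prediction loop avoid that penalty and are outside the scope of the theorem.
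\end{remark}

\section{The matching construction}
\label{sec:upper}

We move the boundary parameter from $0$ to $1-\rho$ and follow the modes approximately, by an orthogonal matrix that acts on a small subspace (Lemma~\ref{lem:transport}). A short move needs only a few dimensions. A binary tree of ever shorter moves therefore reaches every $\rho$ in an octave, with a total size of the same order as that of its first move.

\subsection{A distance adapted to one octave}

Fix $a\in(0,1]$ and put
\[
\eta=a^2+\frac aN,\qquad \gamma_m=\xi_m(0)+\eta,\qquad
\G(\beta)=\sum_m\gamma_m\wb_m(\beta)\wb_m(\beta)^\tp .
\]
The eigenvalues of $\G(\beta)$ do not depend on $\beta$. By Lemma~\ref{lem:modes}(a,b),
\begin{equation}
\xi_m(\beta)+\eta\asymp\gamma_m\quad(0\le\beta\le a),
\qquad
\xi_m(\beta)+\beta^2\ge c\gamma_m\quad(a/2\le\beta\le a).
\label{eq:gamma}
\end{equation}
For positive definite matrices, let $d(\X,\Y)=\fro{\ln(\X^{-1/2}\Y\X^{-1/2})}$. This is a metric, invariant under congruence. The distance between the ends of a smooth path $\X(t)$ is at most $\int\fro{\X^{-1/2}\dot\X\X^{-1/2}}\,dt$~\cite[Ch.~6]{Bhatia}.

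\begin{lemma}[Distance controls loss]
\label{lem:distance}
Let $\rho\in(0,1)$ and $\beta=1-\rho\in[a/2,a]$. Let $\Q$ be orthogonal and commute with $\J$, and put $d_0=d(\Q\G(\beta)\Q^\tp,\G(0))$. Then $\loss(\DCT\Q,\rho)\le C(\cosh d_0-1)$.
\end{lemma}

\begin{proof}
The numbers $z_{ij}=\wb_i(0)^\tp\Q\wb_j(\beta)$ vanish unless $i$ and $j$ have equal parity. Apply~\eqref{eq:trace} with $\D=\diag(1/\lambda_i)$. By~\eqref{eq:generator}, Lemma~\ref{lem:modes}(a), and~\eqref{eq:gamma},
\[
2\loss\le\sum_{i,j}z_{ij}^2\frac{(\xi_i-\xi_j)^2}{(\xi_i+\beta^2/\rho)(\xi_j+\beta^2/\rho)}
\le C\sum_{i,j}z_{ij}^2\Bigl(\frac{\gamma_j}{\gamma_i}+\frac{\gamma_i}{\gamma_j}-2\Bigr).
\]
The last sum is $\tr(\X+\X^{-1})-2N$ for $\X=\G(0)^{-1}\Q\G(\beta)\Q^\tp$. Write the eigenvalues of $\X$ as $\exp s_j$, so that $\sum s_j^2=d_0^2$. The sum equals $2\sum_j(\cosh s_j-1)$, which is at most $2(\cosh d_0-1)$ by comparison of power series.
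\end{proof}

\subsection{Transport on a small subspace}

Exact transport of the modes involves the Cauchy kernel $1/(x-y)$. We replace it by $(1-q(x,y))/(x-y)$, where $q$ is rational, equals $1$ on the diagonal, and decays away from it. The error will be measured by
\[
g(\nu)\triangleq\nu^{-1/2}\min\{1,Na/\nu\}^{1/4},\qquad \nu>0 .
\]
Write $i\sim j$ if $i\ne j$ and the two indices have equal parity.

\begin{lemma}[A rational kernel]
\label{lem:kernel}
For every integer $n\ge0$ there are a polynomial $\chi$ of degree at most $3n$, positive on $[0,\infty)$, and an antisymmetric polynomial $P(x,y)$ of degree less than $3n$ in each variable, such that
\[
q(x,y)\triangleq1-\frac{(x-y)P(x,y)}{\chi(x)\chi(y)}
\]
satisfies, for all $\beta\in[0,a]$,
\begin{equation}
\sum_{i\sim j}q(\xi_i,\xi_j)^2\,\frac{p_i^2p_j^2}{\gamma_i\gamma_j}\le\frac{C}{a^2}\,g(n+1)^2 .
\label{eq:kernel}
\end{equation}
For $n=0$, $P$ is the zero polynomial.
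\end{lemma}

\begin{proof}
\emph{Definition of the kernel.} Put $\nu=n+1$ and $\varphi(x)=2\arctan\sqrt{x/\eta}$, so that $\cos\varphi(x)=(\eta-x)/(\eta+x)$. Define
\[
\kappa(x,y)=\sum_{l=0}^n\cos l\varphi(x)\cos l\varphi(y),\qquad
q(x,y)=\frac{\kappa(x,y)}2\Bigl(\frac1{\kappa(x,x)}+\frac1{\kappa(y,y)}\Bigr).
\]
Summing $\cos^2l\varphi+\cos^22l\varphi\ge\frac7{16}$ over $0\le l\le n/2$ gives $\kappa(x,x)\ge c\nu$. Summing the geometric series gives $|\kappa(x,y)|\le C/|\varphi(x)-\varphi(y)|$. Hence
\begin{equation}
|q(x,y)|\le C\min\Bigl\{1,\frac1{\nu|\varphi(x)-\varphi(y)|}\Bigr\}.
\label{eq:decay}
\end{equation}
The function $(\eta+x)^n(\eta+y)^n\kappa(x,y)$ is a polynomial of degree at most $n$ in each variable. Set $\chi(x)=(\eta+x)^{3n}\kappa(x,x)$. Then $\chi(x)\chi(y)(1-q(x,y))$ is a symmetric polynomial of degree at most $3n$ in each variable, and it vanishes when $x=y$. Its quotient by $x-y$ is $P$.

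\emph{Separation of the modes.} Put $u_m=ap_m^2/\gamma_m$ and $\varphi_m=\varphi(\xi_m)$. By Lemma~\ref{lem:modes}(c),
\begin{equation}
u_m\le\frac{8a\cos(\omega_m/2)}{N\gamma_m}\le8,
\qquad
u_m\le\frac{CNa}{(m-1)^2}\quad(m\ge2).
\label{eq:weights}
\end{equation}
We claim that, for an absolute constant $c_2>0$,
\begin{equation}
|\varphi_i-\varphi_j|\ge c_2(u_i+u_j)\qquad(i\sim j).
\label{eq:separation}
\end{equation}
The $\varphi_m$ increase with $m$, so it suffices to treat $j=i+2$. In that case $\omega_j-\omega_i\ge\pi/N$, and concavity of the cosine gives
\[
\sqrt{\xi_j}-\sqrt{\xi_i}=4\cos\tfrac{\omega_i+\omega_j}4\sin\tfrac{\omega_j-\omega_i}4
\ge\frac cN\bigl(\cos\tfrac{\omega_i}2+\cos\tfrac{\omega_j}2\bigr).
\]
Together with~\eqref{eq:gamma}, this yields
\[
\sin\frac{\varphi_j-\varphi_i}2=\frac{\sqrt\eta\,(\sqrt{\xi_j}-\sqrt{\xi_i})}{\sqrt{(\eta+\xi_i)(\eta+\xi_j)}}
\ge\frac{c\sqrt\eta}{N\sqrt{\gamma_i\gamma_j}}\bigl(\cos\tfrac{\omega_i}2+\cos\tfrac{\omega_j}2\bigr).
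\]
In view of~\eqref{eq:weights} and $\gamma_i\le\gamma_j$, it remains to check that $a^2\gamma_j\le C\eta\gamma_i$. For $i\ge2$, this follows from $\gamma_j\le C\gamma_i$ and $a^2\le\eta$. For $i=1$, we have $\gamma_1=\eta$ and $a^2\gamma_3\le a^2\eta+Ca^2/N^2\le C\eta^2$. This proves~\eqref{eq:separation}.

\emph{The sum.} Within each parity class, the open intervals with centers $\varphi_j$ and radii $c_2u_j$ are disjoint. In particular, $\sum_mu_m\le C$. If $j\sim i$, every point of the $j$th interval is at distance between $c_2u_i$ and $2|\varphi_j-\varphi_i|$ from $\varphi_i$. So~\eqref{eq:decay} gives
\[
\sum_{j:\,j\sim i}q(\xi_i,\xi_j)^2u_j\le C\int_{c_2u_i}^\infty\min\{1,(\nu t)^{-2}\}\,dt
\le C\min\Bigl\{\frac1\nu,\frac1{\nu^2u_i}\Bigr\}.
\]
Every pair $i\sim j$ has a member other than $1$, and $q$ is symmetric. Therefore
\[
\sum_{i\sim j}q(\xi_i,\xi_j)^2u_iu_j\le C\sum_{i\ge2}\min\{u_i/\nu,\ \nu^{-2}\}.
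\]
This is at most $C/\nu$. By~\eqref{eq:weights}, it is also at most
\[
C\int_0^\infty\min\Bigl\{\frac{Na}{\nu s^2},\frac1{\nu^2}\Bigr\}\,ds=2C\,(Na)^{1/2}\nu^{-3/2}.
\]
The two bounds together are~\eqref{eq:kernel}.
\end{proof}

\begin{lemma}[Transport]
\label{lem:transport}
Let $\beta_0,\beta_1\in[0,a]$ and let $n\ge0$ be an integer. There is a product $\Q$ of at most $3n$ plane rotations that commutes with $\J$ and satisfies
\[
d\bigl(\Q\G(\beta_1)\Q^\tp,\G(\beta_0)\bigr)\le C\,\frac{|\beta_1-\beta_0|}a\,g(n+1).
\]
\end{lemma}

\begin{proof}
Write $P(x,y)=\sum_{s,t<3n}P_{st}x^sy^t$. With $\Hb=\Hb(\beta)$, put
\[
\K(\beta)=\sum_{s,t<3n}P_{st}\,\chi(\Hb)^{-1}\Hb^s\,\E\,\Hb^t\chi(\Hb)^{-1}.
\]
This matrix is skew-symmetric and commutes with $\J$. Solve $d\Q/d\beta=\Q\K$ with $\Q(\beta_0)=\I$. The solution is orthogonal, has determinant $1$, and commutes with $\J$. We take its value at $\beta_1$.

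\emph{Number of rotations.} Let $\mathcal E$ be the span of the first $3n$ and the last $3n$ coordinate vectors (the whole space if $6n\ge N$). Since $\Hb$ is tridiagonal, $\Hb^s\E$ has its range in $\mathcal E$ for $s<3n$. So the range of $\K(\beta)$ lies in
\[
\mathcal V=\{\vb:\chi(\Hb(\beta))\vb\in\mathcal E\},
\]
a space of dimension at most $6n$. This space does not depend on $\beta$. Indeed,
\[
\Hb(\beta)^s-\Hb(0)^s=\beta\sum_{t<s}\Hb(\beta)^t\,\E\,\Hb(0)^{s-1-t}
\]
has its range in $\mathcal E$ for $s\le3n$, and hence so does $\chi(\Hb(\beta))-\chi(\Hb(0))$. It follows that $\Q$ is the identity on $\mathcal V^\perp$ and a special orthogonal map on $\mathcal V$. By the real normal form, it is a product of at most $3n$ plane rotations.

\emph{Length of the path.} The derivative of $\Q\G\Q^\tp$ is $\Q(\dot\G+\K\G-\G\K)\Q^\tp$. In the basis of modes, $\E$ has entries $E_{ij}=2p_ip_j$ at equal parity and $0$ otherwise. First-order perturbation of the eigenvectors and the definition of $\K$ give, for $i\ne j$,
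\[
\dot G_{ij}=E_{ij}\frac{\gamma_i-\gamma_j}{\xi_i-\xi_j},\qquad
K_{ij}=E_{ij}\frac{1-q(\xi_i,\xi_j)}{\xi_i-\xi_j}.
\]
Thus $\dot\G+\K\G-\G\K$ has zero diagonal, and its other entries are
\[
q(\xi_i,\xi_j)\,E_{ij}\,\frac{\gamma_i-\gamma_j}{\xi_i-\xi_j}.
\]
The last ratio is bounded for $i\sim j$, by Lemma~\ref{lem:modes}(a). By~\eqref{eq:kernel}, the path $\Q\G\Q^\tp$ has speed at most $Cg(n+1)/a$ in the metric $d$. Integrate from $\beta_0$ to $\beta_1$.
\end{proof}

\begin{remark}[The untuned DCT]
\label{rem:dct}
Take $n=0$, $\beta_0=0$, and $\beta_1=a=1-\rho$. Lemmas~\ref{lem:distance} and~\ref{lem:transport} give $\loss(\DCT,\rho)\le C$ for all $N$ and $\rho$. Tolerances above an absolute constant therefore need no tuning.
\end{remark}

\subsection{The upper-bound theorem}

\begin{theorem}[Switchable rotations before the DCT]
\label{thm:upper}
Let $\frac12\le\rho_*\le1$ and $2/N\le\delta\le1$. There is a fixed ordered list of at most $C\delta^{-1}\ln\Lambda$ plane rotations with the following property. For every $\rho\in(0,1)$ with $\rho\le\rho_*$, some sublist of length at most $C/\delta$ has a product $\Q(\rho)$ with
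\[
\loss\bigl(\DCT\Q(\rho),\rho\bigr)\le\delta .
\]
Consequently $k_N(\delta,\rho_*)\le C\delta^{-1}\ln\Lambda$.
\end{theorem}

\begin{proof}
Put $M=C_0/\delta$, where $C_0\ge1$ is an absolute constant to be chosen. For each $a\in\{1,\frac12,\frac14,\dots\}$ with $a\ge1-\rho_*$, we build a list that serves $\beta=1-\rho\in(a/2,a]$. Let
\[
M_a=M\min\{1,Na/M\}^{1/3}.
\]
Checking the cases $Na\ge M$ and $Na<M$ shows that $g(M_a)^2\le1/M$.

\emph{The tree.} Define
\begin{equation}
\beta_{-1}=0,\qquad \beta_t=a2^{-t}\lceil2^t\beta/a\rceil,\qquad n_t=\lfloor(4/9)^tM_a\rfloor\qquad(t\ge0).
\label{eq:tree}
\end{equation}
Then $\beta_t\in[0,a]$, $|\beta_t-\beta_{t-1}|\le a2^{-t}$, and $\beta_t\to\beta$. As $\beta$ varies, $\beta_t$ takes at most $2^t$ values, and each of them determines $\beta_{t-1}$.

For each possible pair $(\beta_{t-1},\beta_t)$, take the rotations that Lemma~\ref{lem:transport} provides with $n=n_t$. List these groups in order of increasing $t$. The list has at most $\sum_t2^t\cdot3n_t\le27M_a$ members.

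\emph{The loss.} For a given $\beta$, let $\Q_t$ be the product of the group on its path at level $t$, and put $\Q(\rho)=\Q_0\Q_1\Q_2\cdots$. The factors equal $\I$ once $n_t=0$, and together they contain at most $CM_a$ rotations. The function $g$ is decreasing and satisfies $g(\tau\nu)\le\tau^{-3/4}g(\nu)$ for $\tau\le1$. Since $n_t+1\ge(4/9)^tM_a$, the triangle inequality and the invariance of $d$ give
\[
d\bigl(\Q(\rho)\G(\beta)\Q(\rho)^\tp,\G(0)\bigr)
\le C\sum_{t\ge0}2^{-t}\Bigl(\frac94\Bigr)^{3t/4}g(M_a)\le\frac C{\sqrt M}.
\]
The series converges because $(9/4)^3<2^4$. By Lemma~\ref{lem:distance}, the loss is at most $C/M$. This is at most $\delta$ for large $C_0$.

\emph{The count.} Concatenate the lists for all $a$. At most $1+\log_2\Lambda$ scales have $Na\ge1/\delta$, and each has $M_a\le M$. Over the remaining scales, the numbers $M_a=M(Na/M)^{1/3}$ form a geometric series with sum at most $CM$. The total length is at most $CM\ln\Lambda$.

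Finally, a rotation in a fixed plane can be applied by taking two fixed inner products, multiplying them by a $2\times2$ matrix, and adding the result back along two fixed vectors. Switching it on or off changes only the four entries of that matrix.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove~\eqref{eq:law}.

\section{Short boundary modules}
\label{sec:short}

The planes in Theorem~\ref{thm:upper} may involve every sample. We now give corrections that touch only $n$ samples at each end and are the same for all $N>2n$.

Let $\Y_n(\beta)$ have as its rows the unit eigenvectors of the leading $n\times n$ block of $\Hb(\beta)$, in order of increasing eigenvalue and with positive last entries. By~\eqref{eq:generator} and~\cite[Section~4]{Reznik}, $\Y_n(1-\rho)$ is the residual KLT $\V_n(\rho)$, with this choice of signs.

The rows are proportional to the first halves of the antisymmetric modes of order $2n+1$. Row $m$ therefore has the entries $\sin((n-j)\vartheta_m)/\sqrt{s(\vartheta_m)}$, $j=0,\dots,n-1$, where
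\begin{equation}
s(\vartheta)=\sum_{j=1}^n\sin^2j\vartheta=\frac14\Bigl(2n+1-\frac{\sin(2n+1)\vartheta}{\sin\vartheta}\Bigr),
\qquad
\frac{(2m-1)\pi}{2n+1}\le\vartheta_m\le\frac{m\pi}{n+1}.
\label{eq:residual}
\end{equation}
The bounds on $\vartheta_m$ come from Lemma~\ref{lem:modes}(a). At $\beta=0$ the lower bound is attained, and $\Y_n(0)=\Sb^{\mathrm{VII}}_n\J_n$.

\begin{lemma}[Changing the boundary condition]
\label{lem:module}
Let $N>2n\ge2$ and $\beta_0,\beta_1\in[0,1]$. Put $\Z=\Y_n(\beta_0)^\tp\Y_n(\beta_1)$ and $\Q=\Z\oplus\I_{N-2n}\oplus\J_n\Z\J_n$. Then
\[
\fro{\Q\Hb(\beta_1)\Q^\tp-\Hb(\beta_0)}\le C|\beta_1-\beta_0|/\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $\zeta_m=4\sin^2(\vartheta_m/2)$ be the eigenvalues of the leading block. Let $y_m=\sin\vartheta_m/\sqrt{s(\vartheta_m)}$ be the entries of the last column of $\Y_n$.

The matrix to be bounded has two corner blocks, each orthogonally similar to $\diag(\zeta_m(\beta_1)-\zeta_m(\beta_0))$. Its other nonzero entries form four vectors, which couple the corner blocks to the adjacent samples. Each of these vectors has squared norm
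\[
\|\Z\e_{n-1}-\e_{n-1}\|^2=\sum_m\bigl(y_m(\beta_1)-y_m(\beta_0)\bigr)^2 .
\]
It therefore suffices to bound both $\sum_m(d\zeta_m/d\beta)^2$ and $\sum_m(dy_m/d\beta)^2$ by $C/n$.

By~\eqref{eq:residual}, $\sin\vartheta_m\ge2\min\{m,n+1-m\}/(2n+1)$. Hence $s(\vartheta_m)\ge(2n+1)/8$ and $|s'(\vartheta_m)|\le Cn/\sin\vartheta_m$, which give $|dy_m/d\vartheta_m|\le C/\sqrt n$.

The derivative $d\zeta_m/d\beta$ is the square of the first entry of row $m$, so it is at most $C/n$. This proves the first bound. It also gives $|d\vartheta_m/d\beta|\le C/(n\sin\vartheta_m)$. Therefore
\[
\sum_m\Bigl(\frac{dy_m}{d\beta}\Bigr)^2\le\frac C{n^3}\sum_m\frac1{\sin^2\vartheta_m}\le\frac Cn .\qedhere
\]
\end{proof}

\begin{theorem}[Boundary modules]
\label{thm:module}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] For all $N>2n$ and $\rho\in(0,1)$, the transform~\eqref{eq:module} has loss at most
\[
\frac{C\rho^2}{(1-\rho)^2\,n}.
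\]
\item[(b)] There is a list of at most $Cn$ plane rotations, acting on the first $n$ and the last $n$ samples and independent of $N$ and $\rho$, with the following property. For every $\rho\in(0,1)$, some sublist has a product $\Q(\rho)$ such that, for all $N>2n$,
\[
\loss\bigl(\DCT\Q(\rho),\rho\bigr)\le\frac{C\rho^2}{(1-\rho)^4\,n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Q$ be orthogonal and $\beta=1-\rho$. Put
\[
\X_0=\Hb(0)+(\beta^2/\rho)\I,\qquad
\X_1=\Q\Hb(\beta)\Q^\tp+(\beta^2/\rho)\I,\qquad
\boldsymbol\Delta=\X_1-\X_0 .
\]
The DCT diagonalizes $\X_0$. By~\eqref{eq:generator} and~\eqref{eq:trace},
\begin{equation}
\begin{aligned}
2\loss(\DCT\Q,\rho)&\le\tr(\X_0\X_1^{-1})+\tr(\X_0^{-1}\X_1)-2N\\
&=\tr(\boldsymbol\Delta\X_0^{-1}\boldsymbol\Delta\X_1^{-1})\le\frac{\rho^2}{\beta^4}\fro{\boldsymbol\Delta}^2 .
\end{aligned}
\label{eq:unweighted}
\end{equation}
Part (a) follows from Lemma~\ref{lem:module} with $\beta_0=0$ and $\beta_1=\beta$.

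For (b), use the tree~\eqref{eq:tree} with $a=1$ and $M_a=n$, now for all $\beta\in(0,1)$. At level $t$ take the matrices of Lemma~\ref{lem:module} with $n_t$ in place of $n$, or the identity if $n_t=0$. Each $\Z$ has determinant $1$ by continuity, so each of these matrices is a product of at most $n_t$ plane rotations. The list has at most $\sum_t2^tn_t\le9n$ members.

The error at level $t$ is at most $C2^{-t}/\sqrt{n_t+1}\le C(3/4)^t/\sqrt n$. This also holds when $n_t=0$, because $\fro{\E}=\sqrt2$. By the triangle inequality, $\fro{\boldsymbol\Delta}\le C/\sqrt n$. Now apply~\eqref{eq:unweighted}.
\end{proof}

Both transforms differ from the DCT by a matrix of rank at most $2n$. By Corollary~\ref{cor:single}, their loss is of exact order $1/n$ when $\rho$ is fixed and $2n+1\le c_\rho N$.

\section{Application and complexity}
\label{sec:complexity}

The quantity $k_N$ counts only tunable multipliers, so we also record the total work added to one DCT. In Theorem~\ref{thm:upper}, at most $C/\delta$ rotations are active for a given $\rho$, and each costs $O(N)$ operations. If the inactive rotations are skipped, the added work is $O(N/\delta)$, uniformly in $\rho$.

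For a fixed $\rho_*<1$, Theorem~\ref{thm:module}(b) reaches loss $\delta$ with $n=O(1/\delta)$, where the constant depends on $\rho_*$. It uses $O(1/\delta)$ tunable multipliers, which is the optimal order in the range of~\eqref{eq:law}. It adds $O(1/\delta^2)$ operations in all, however long the block is.

In both cases the transform is orthogonal, and its inverse is computed by the transposed flow graph.

\section{Discussion and conclusions}
\label{sec:conclusions}

The factorizations of~\cite{Reznik,ReznikDCT} reproduce the KLT as a matrix. Our constructions aim only at its coding gain, and for that purpose the tunable part can be much smaller. The boundary origin of the dependence on $\rho$ can then be carried into the flow graph: a short residual KLT at each end corrects a DCT of any length.

Two effects limit the saving. Neighboring frequency windows at two values of $\rho$ fail to commute however narrow they are, which gives the factor $1/\delta$. Different octaves of correlation length involve almost orthogonal frequency bands, which gives the logarithm.

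The results concern orders of growth. We have not optimized the constants. By Remark~\ref{rem:dct}, the rate at stake is bounded per block, and we make no claim about savings at the short lengths used in codecs.

Several questions remain. For $\delta<2/N$ we prove only the lower bound $\Omega(N)$, and the growth of $k_N$ as $\delta\to0$ at fixed $N$ is not determined here. The sharp constant in Corollary~\ref{cor:single} is also open. Finally, for AR($p$) sources the parameter set is $p$-dimensional, and it is not clear whether the exponent of $1/\delta$ remains $1$.

\begin{thebibliography}{99}

\bibitem{Huang}
J.~J.~Y. Huang and P.~M. Schultheiss, ``Block quantization of correlated Gaussian random variables,'' \emph{IEEE Trans. Commun. Syst.}, vol.~11, 1963.

\bibitem{Ahmed}
N.~Ahmed, T.~Natarajan, and K.~R. Rao, ``Discrete cosine transform,'' \emph{IEEE Trans. Comput.}, vol.~C-23, 1974.

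\bibitem{Yemini}
Y.~Yemini and J.~Pearl, ``Asymptotic properties of discrete unitary transforms,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~1, 1979.

\bibitem{JainSinusoidal}
A.~K. Jain, ``A sinusoidal family of unitary transforms,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~1, 1979.

\bibitem{Reznik}
Y.~A. Reznik, ``Direct factorization of the Karhunen--Lo\`eve transform of AR(1) sources,'' arXiv:2608.06522, 2026.

\bibitem{ReznikDCT}
Y.~A. Reznik, ``Exact fast factorizations of the AR(1) Karhunen--Lo\`eve transform,'' arXiv:2609.20221, 2026.

\bibitem{DCTplus}
S.~Fern\'andez-Mendui\~na, E.~Pavez, and A.~Ortega, ``Fast DCT+: A family of fast transforms based on rank-one updates of the path graph,'' in \emph{Proc. IEEE ICASSP}, 2025.

\bibitem{Thornton}
M.~A. Thornton, ``Karhunen--Lo\`eve transforms of autoregressive windows based on matched symmetry groups,'' arXiv:2611.11624, 2026.

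\bibitem{Butterfly}
``The butterfly is universal: Symmetric folds of AR($p$) Karhunen--Lo\`eve transforms,'' arXiv:2612.17439, 2026.

\bibitem{Tran}
T.~D. Tran, J.~Liang, and C.~Tu, ``Lapped transform via time-domain pre- and post-filtering,'' \emph{IEEE Trans. Signal Process.}, vol.~51, 2003.

\bibitem{Cao}
G.~Cao, L.~R. Bachega, and C.~A. Bouman, ``The sparse matrix transform for covariance estimation and analysis of high dimensional signals,'' \emph{IEEE Trans. Image Process.}, vol.~20, 2011.

\bibitem{Ailon}
N.~Ailon, ``A lower bound for Fourier transform computation in a linear model over $2\times2$ unitary gates using matrix entropy,'' \emph{Chicago J. Theoret. Comput. Sci.}, 2013.

\bibitem{Kato}
T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.

\bibitem{Hastings}
M.~B. Hastings and X.-G. Wen, ``Quasiadiabatic continuation of quantum states: The stability of topological ground-state degeneracy and emergent gauge invariance,'' \emph{Phys. Rev. B}, vol.~72, 045141, 2005.

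\bibitem{Claeys}
P.~W. Claeys, M.~Pandey, D.~Sels, and A.~Polkovnikov, ``Floquet-engineering counterdiabatic protocols in quantum many-body systems,'' \emph{Phys. Rev. Lett.}, vol.~123, 090602, 2019.

\bibitem{Beckermann}
B.~Beckermann, A.~Cortinovis, D.~Kressner, and M.~Schweitzer, ``Low-rank updates of matrix functions II: Rational Krylov methods,'' \emph{SIAM J. Numer. Anal.}, vol.~59, 2021.

\bibitem{Dudley}
R.~M. Dudley, ``The sizes of compact subsets of Hilbert space and continuity of Gaussian processes,'' \emph{J. Funct. Anal.}, vol.~1, 1967.

\bibitem{Katto}
J.~Katto and Y.~Yasuda, ``Performance evaluation of subband coding and optimization of its filter coefficients,'' in \emph{Proc. SPIE}, vol.~1605, 1991.

\bibitem{JainFast}
A.~K. Jain, ``A fast Karhunen--Lo\`eve transform for a class of random processes,'' \emph{IEEE Trans. Commun.}, vol.~24, 1976.

\bibitem{Bhatia}
R.~Bhatia, \emph{Positive Definite Matrices}. Princeton University Press, 2007.

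\end{thebibliography}

\end{document}
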